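\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\vt}{\vartheta}
\newcommand{\sx}{\mathsf{x}}
\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{corj}{Corollary}
\newtheorem{remj}{Remark}
\newtheorem{defnj}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{An Exact Series Test for Parameter Convergence with Bounded Regressors in Adaptive Control and Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when high-order agents that seek a Nash equilibrium with the adaptive protocol of Tang and Yi also learn their unknown parameters. This leads to a basic question of adaptive control: when is the strictly positive real error model globally asymptotically stable, if persistent excitation is not assumed? We answer it for every bounded measurable regressor, and likewise for the gradient estimator. For $m$ parameters, stability holds if and only if $m$ nonnegative series diverge. The series are built recursively from the regressor by filtering, forming Gramians, and rotating frames. The construction also gives the asymptotic form of every solution. In the stable case it gives, up to constants, the fastest time scale in which convergence is uniformly exponential. We then consider smooth strongly monotone Lipschitz games over weight-balanced strongly connected digraphs, with regressors that are bounded in time and locally Lipschitz in the state, uniformly in time. For suitable protocol gains, the test applied at the equilibrium decides whether all parameters are learned from every initial state or only from a set of measure zero.
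\end{abstract}

\section{Introduction}

Distributed Nash equilibrium seeking was first developed for players with integrator dynamics \cite{ye,gadjov,romano}. Tang and Yi \cite{tang} extended it to high-order agents with linearly parameterized unknown dynamics. Each of their agents runs a virtual player and follows it with an adaptive controller. The outputs reach the equilibrium whether or not the parameters are learned. Because robustness depends on learning, they also studied parameter convergence, under a persistence of excitation (PE) condition imposed along the closed-loop trajectory.

This condition is poorly suited to the task. An agent that reaches the equilibrium stops moving, so its excitation may fade. One would like to know exactly how much excitation must remain, and to decide this without solving the closed loop.

The obstacle is an old gap in adaptive control. \emph{Uniform} asymptotic stability of the gradient estimator and of the strictly positive real (SPR) error model was characterized in 1977 \cite{mn1,mn2,anderson}. Boyd and Sastry \cite{boyd} described parameter convergence for reference signals that have a spectrum. Asymptotic properties under partial excitation were studied in \cite{li}, and excited subspaces in \cite{uzeda}. For a general regressor, however, the estimates can converge without doing so uniformly. Sufficient conditions weaker than PE were found for the gradient estimator in \cite{bo1,praly}. Barabanov and Ortega \cite{bo1} also gave necessary conditions, and showed that their sufficient condition is not necessary. For the SPR model they gave a sufficient condition and noted that no necessary and sufficient one had been reported \cite{bo2}. Other work changes the estimator \cite{drem} or designs the excitation \cite{oveissi}. We know of no published exact test for the unmodified models.

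The contribution of this paper is three-fold.
\begin{itemize}
\item For both models and every bounded measurable regressor in $\R^m$, global asymptotic stability is equivalent to the divergence of $m$ recursively defined series. If only the first $r$ diverge, the parameter error approaches a fixed combination of $m-r$ moving orthonormal vectors, which the test also produces (Theorem~\ref{thm:test}).
\item When all the series diverge, the test divides time into epochs. The error decays geometrically in the number of epochs, and no time scale with this property is faster by more than constants. This determines exactly which bounds on additive perturbations keep the error bounded (Theorem~\ref{thm:rate} and Corollary~\ref{cor:robust}).
\item For both protocols of \cite{tang}, under the assumptions and gain conditions of Section~\ref{sec:form}, it suffices to test the regressors at the Nash equilibrium. If all pass, all parameters are learned from every initial state, with a rate estimate. Otherwise this happens only from a null set (Theorem~\ref{thm:nash}).
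\end{itemize}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the test and the proofs. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$ norm on the time interval under discussion. Differential equations are understood almost everywhere. Two signals are \emph{asymptotic} if their difference tends to zero. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

For a positive semidefinite matrix $G$, put
\[
|x|_G=(x^\top Gx)^{1/2},\qquad |x|_G^*=\sup\{y^\top x\colon |y|_G\le1\}\in[0,\infty].
\]
The quantity $|x|_G^*$ is subadditive in $x$ and nonincreasing in $G$. It is finite exactly when $x=Gy$ for some $y$, and then it equals $|y|_G$. In that case, for every vector $v$ and matrix $U$,
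\begin{equation}\label{eq:dual}
|v^\top x|\le |v|_G|x|_G^*,\qquad |x|\le(\tr G)^{1/2}|x|_G^*,\qquad |U^\top x|^*_{U^\top GU}\le|x|_G^*.
\end{equation}
If $G=\sum_kG_k$ and $x=\sum_kx_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
(|x|_G^*)^2\le\sum\nolimits_k(|x_k|^*_{G_k})^2,
\end{equation}
with equality when $x=Gy$ and $x_k=G_ky$. Similarly, if $G=\int\chi\chi^\top$ and $x=\int\chi\sigma$ with $\sigma$ scalar, then $(|x|_G^*)^2\le\int\sigma^2$, with equality when $\sigma=\chi^\top y$.

\section{Problem Formulation}\label{sec:form}

Following \cite{tang}, consider $N$ agents
\begin{equation}\label{sys:agent}
y_i^{(n_i)}=\theta_i^\top p_i(x_i,t)+u_i,\qquad x_i=\col(y_i,\dot y_i,\dots,y_i^{(n_i-1)}),
\end{equation}
with scalar output $y_i$, known regressor $p_i$, and unknown $\theta_i\in\R^{m_i}$, $m_i\ge1$. Agent $i$ has a cost $J_i(y)$ and keeps an estimate ${\bf z}^i\in\R^N$ of the strategy profile, whose $i$-th entry is $z_i$. Put ${\bf z}=\col({\bf z}^1,\dots,{\bf z}^N)$ and $z=\col(z_1,\dots,z_N)$. Let $F(y)$ and ${\bf F}({\bf z})$ have entries $\nabla_iJ_i(y)$ and $\nabla_iJ_i({\bf z}^i)$, respectively.

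\begin{assj}\label{ass:game}
Each $J_i$ is $C^2$. The map $F$ is $\underline l$-strongly monotone, and both $F$ and ${\bf F}$ are $l$-Lipschitz.
\end{assj}

\begin{assj}\label{ass:graph}
The communication digraph is weight-balanced and strongly connected.
\end{assj}

\begin{assj}\label{ass:reg}
Each $p_i(x_i,t)$ is measurable in $t$ and locally Lipschitz in $x_i$, uniformly in $t$. Moreover, $p_i(0,\cdot)$ is bounded.
\end{assj}

The game has a unique Nash equilibrium $y^*$. Put $x_i^*=\col(y_i^*,0,\dots,0)$ and $\tilde{\bf z}={\bf z}-{\bf 1}\otimes y^*$. Let $L$ be the Laplacian, and let $\lambda_2$ be the second smallest eigenvalue of $(L+L^\top)/2$. Let $R$ be block diagonal, with the $i$-th unit vector of $\R^N$ as its $i$-th block. The protocol of \cite{tang} is
\begin{equation}\label{ctr}
\begin{aligned}
u_i&=-\hat\theta_i^\top p_i(x_i,t)+\epsilon^{-n_i}{\bf k}_i^\top e_i,\qquad
\dot{\hat\theta}_i=\Lambda_ip_i(x_i,t)\,b_{2i}^\top P_ie_i,\\
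\dot{\bf z}&=-\alpha(L\otimes I_N){\bf z}-R\,{\bf F}\big({\bf z}+\iota R(y-z)\big),
\end{aligned}
\end{equation}
where $e_i=\col(y_i-z_i,\epsilon\dot y_i,\dots,\epsilon^{n_i-1}y_i^{(n_i-1)})$. The companion matrix $A_i$ with last row ${\bf k}_i^\top$ is Hurwitz, $A_i^\top P_i+P_iA_i=-2I$, and $\Lambda_i\succ0$. The vectors $b_{1i},b_{2i}$ are the first and last unit vectors of $\R^{n_i}$. The choice $\iota=0$ evaluates gradients at the estimates, and $\iota=1$ uses real-time gradients.

We take $\alpha>(l^2/\underline l+l)/\lambda_2$. The proof of Lemma~1 in \cite{tang} then provides $\nu_0>0$ with
\begin{equation}\label{eq:gen}
\tilde{\bf z}^\top[\alpha(L\otimes I_N){\bf z}+R{\bf F}({\bf z})]\ge\nu_0|\tilde{\bf z}|^2\quad\text{for all }{\bf z}.
\end{equation}
For $\iota=0$, any $\epsilon>0$ is allowed. For $\iota=1$, we require
\begin{equation}\label{eq:eps}
\epsilon^{-1}>\bar Pl+\frac{(\bar PK_z+l)^2}{4\nu_0},\qquad \bar P=\max_i\|P_i\|,\quad K_z=\alpha\|L\|+l.
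\end{equation}

\begin{prob}\label{prob}
Find a condition on the regressors, not involving closed-loop trajectories, that is necessary and sufficient for $\hat\theta_i(t)\to\theta_i$ for all $i$ and all initial states. Describe the estimates when it fails.
\end{prob}

We shall reduce this problem to the SPR error model
\begin{equation}\label{sys:spr}
\dot e=Ae+b\,\phi(t)^\top\vt,\qquad \dot\vt=-\phi(t)\,b^\top Pe,
\end{equation}
where $e\in\R^n$, $\vt\in\R^m$, $P\succ0$, $A^\top P+PA\prec0$, and $\phi$ is bounded and measurable. This is the form supplied by the Kalman--Yakubovich lemma. Rescaling $b$ and $\phi$, we assume $b^\top Pb=1$. We treat at the same time the gradient model
\begin{equation}\label{sys:grad}
\dot\vt=-\phi(t)\phi(t)^\top\vt.
\end{equation}
Both models are uniformly stable, so global asymptotic stability (GAS) means that all solutions tend to zero.

\section{Main Result}\label{sec:main}

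We first state the test and prove it for \eqref{sys:spr} and \eqref{sys:grad}. We then study the rate, and finally return to the game. Until Section~\ref{sec:nash}, constants depend only on $A,b,P,m$ and a bound on $|\phi|$, unless stated otherwise.

\subsection{The Series Test}

Each round of the test removes the most excited direction, which may move with time. It then measures the excitation that remains in a frame carried along with that direction.

\begin{defnj}\label{def:test}
Let $\chi\colon[0,\infty)\to\R^m$ be bounded and measurable. Put $t_k^1=k$ and $G_k^1=\int_k^{k+1}\chi\chi^\top dt$ for $k\ge0$. For $\ell=1,\dots,m$, round $\ell$ acts on the matrices $G_k^\ell$, of size $m-\ell+1$, as follows.
\begin{enumerate}
\item If the \emph{$\ell$-th series} $\sum_k\tr G_k^\ell$ converges, stop.
\item Put $k_0=0$. Let $k_{j+1}$ be the least index for which $B_j=\sum_{k_j\le k<k_{j+1}}G_k^\ell$ has trace at least one. Put $t_j^{\ell+1}=t^\ell_{k_j}$.
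\item Let $a_j$ be a unit eigenvector for the largest eigenvalue of $B_j$, with signs such that $a_j^\top a_{j+1}\ge0$. Let the columns of $U_0$ be an orthonormal basis of $a_0^\perp$, and put
\begin{equation}\label{eq:transport}
U_{j+1}=U_j-h_ja_{j+1}^\top U_j,\qquad h_j=\frac{a_j+a_{j+1}}{1+a_j^\top a_{j+1}}.
\end{equation}
\item Put $G_j^{\ell+1}=U_j^\top(B_j+B_{j+1})U_j$, and $U^\ell(t)=U_j$ for $t_j^{\ell+1}\le t<t_{j+1}^{\ell+1}$.
\end{enumerate}
The number $r$ of completed rounds is the \emph{rank} of $\chi$. Its \emph{frame} is $E(t)=U^1(t)\cdots U^r(t)\in\R^{m\times(m-r)}$, with $E=I$ if $r=0$. If $r=m$, we put $\tau_j=t_j^{m+1}$ and call the intervals $[\tau_j,\tau_{j+1}]$ \emph{epochs}.
\end{defnj}

Formula \eqref{eq:transport} applies to $U_j$ the reflection that sends $a_j$ to $-a_{j+1}$. Hence the columns of every $U_j$ form an orthonormal basis of $a_j^\perp$. In round $m$ this basis is empty, and we use the convention $\R^0=\{0\}$. By induction on the round, $1\le\tr B_j\le K$, where $K$ depends only on $m$ and a bound on $|\chi|$.

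For the gradient model we apply the test to $\phi$ itself. For the SPR model we first filter and rotate the regressor. Define
\begin{equation}\label{eq:chi}
\begin{aligned}
&\dot\psi=\phi-\psi,\quad\psi(0)=0,\qquad \rho=\sqrt{1+|\psi|^2},\qquad\gamma=\frac1{1+\rho},\\
&\Omega=\gamma(\psi\phi^\top-\phi\psi^\top),\qquad \dot Q=\Omega Q,\quad Q(0)=I,\qquad \chi=Q^\top\psi.
\end{aligned}
\end{equation}
The matrix $Q(t)$ is orthogonal. We call $\chi$ the \emph{effective regressor}. It depends on $\phi$ alone.

\begin{remj}
Recursion \eqref{eq:transport} is a discrete form of the parallel transport used in adiabatic theory \cite{kato}. The rotation $Q$ accounts for the Lie-bracket drift caused by fast oscillations \cite{kurzweil}. Filtered changes of variables \cite{marino} and Lyapunov functions augmented by regressor terms \cite{mazenc}, both used below, are familiar devices in adaptive control.
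\end{remj}

\subsection{Stability Analysis}

The rounds do not map solutions of one differential equation to solutions of another. They do preserve a larger class of objects, the paths of finite cost, and we first relate these to solutions. Consider the forced system
\begin{equation}\label{sys:forced}
\dot e=Ae+b\phi^\top\vt+d,\qquad\dot\vt=-\phi\,b^\top Pe+\psi u+f.
\end{equation}
Write $X=\col(e,\vt)$, $\eta=\psi^\top\vt$ and $\xi=b^\top Pe-\eta$. A solution is \emph{free} if $d,u,f$ vanish.

\begin{lemj}\label{lem:lyap}
For small $\kappa>0$, the function $W=e^\top Pe+|\vt|^2+\kappa\xi^2$ satisfies $W\asymp|X|^2$ and
\begin{equation}\label{eq:W}
\dot W\le-c(|e|^2+\eta^2)+C(|d|^2+u^2+|X||f|).
\end{equation}
If $Y$ is the free solution with $Y(s)=X(s)$, then
\begin{equation}\label{eq:compare}
\sup_{[s,t]}|X-Y|\le C(\|d\|_2+\|u\|_2+\|f\|_1),
\end{equation}
with norms taken on $[s,t]$. If $d,u\in L^2$ and $f\in L^1$ on $[0,\infty)$, then $X$ is asymptotic to a free solution.
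\end{lemj}

\pb For $V=e^\top Pe+|\vt|^2$, direct differentiation gives
\begin{align}
\dot V&\le-c|e|^2+2e^\top Pd+2\eta u+2\vt^\top f,\nonumber\\
\dot\xi&=-\xi+b^\top P[A+(1+\psi^\top\phi)I]e+b^\top Pd-|\psi|^2u-\psi^\top f.\label{eq:xi}
\end{align}
Thus $\frac{d}{dt}\xi^2\le-\xi^2+C(|e|^2+|d|^2+u^2+|X||f|)$. Choose $\kappa$ so that the term in $|e|^2$ is absorbed by $\dot V$. Since $|\eta|\le|\xi|+C|e|$, Young's inequality yields \eqref{eq:W}.

Apply \eqref{eq:W} to $X-Y$. The supremum $M$ in \eqref{eq:compare} satisfies $M^2\le C(\|d\|_2^2+\|u\|_2^2+M\|f\|_1)$, which proves \eqref{eq:compare}.

For the last claim, let $Y_s$ be the free solution through $X(s)$ at time $s$. By \eqref{eq:compare}, $\limsup_{t\to\infty}|X(t)-Y_s(t)|\to0$ as $s\to\infty$. So $(Y_s)$ is Cauchy for the seminorm $\limsup_{t\to\infty}|Y(t)|$. The space of free solutions is finite dimensional, hence this family has a limit in it. That limit is asymptotic to $X$.
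\pe

A \emph{$\chi$-path} on an interval is a solution of $\dot w=\chi\sigma$, with scalar input $\sigma$, whose \emph{cost}
\[
\mathcal C(w)=\int[(\chi^\top w)^2+\sigma^2]\,dt
\]
is finite.

\begin{lemj}\label{lem:plant}
Let $\chi$ be the effective regressor.
\begin{enumerate}
\item For every free solution there is a $\chi$-path $w$ with $|\vt-Qw|+|\chi^\top w|+|\sigma|\le C(|e|+|\eta|)$ almost everywhere.
\item For every $\chi$-path $w$ there is a solution of \eqref{sys:forced} on the same interval with $f=0$, $W=|w|^2$, $|\vt-Qw|\le C|e|$, and $\|d\|_2^2+\|u\|_2^2\le C\,\mathcal C(w)$.
\end{enumerate}
\end{lemj}

\pb Put $S=I+\gamma\psi\psi^\top$. From $\gamma|\psi|^2=\rho-1$ and $1-\gamma=\gamma\rho$ we get $S\psi=\rho\psi$ and $S^2=I+\psi\psi^\top$. For an absolutely continuous $v$ and a scalar signal $u$, define
\begin{equation}\label{eq:sigma}
\sigma=\rho u+[\dot\gamma-2\gamma-\gamma(1+\gamma)\psi^\top\phi]\,\psi^\top v.
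\end{equation}
The bracket is bounded. Expanding and using the same two relations gives
\[
\tfrac{d}{dt}(Sv)-\Omega Sv-\psi\sigma=S(\dot v+\phi\psi^\top v-\psi u).
\]
Therefore $w=Q^\top Sv$ satisfies $\dot w=\chi\sigma$ if and only if
\begin{equation}\label{eq:v}
\dot v=-\phi\psi^\top v+\psi u.
\end{equation}
Moreover, $\chi^\top w=\rho\,\psi^\top v$ and $Qw-v=\gamma\psi\psi^\top v$.

For 1), put $\zeta=\xi/\rho^2$ and $v=\vt+\psi\zeta$. Then $\psi^\top v=b^\top Pe-\zeta$, so \eqref{eq:v} holds with $u=\dot\zeta-\zeta$. By \eqref{eq:xi}, $|\zeta|+|\dot\zeta|\le C(|e|+|\eta|)$. This gives the stated bound, and the cost is finite by \eqref{eq:W}.

For 2), put $v=S^{-1}Qw$, define $u$ by \eqref{eq:sigma}, and take $\vt=v$ and $e=b\,\psi^\top v$. Then \eqref{eq:v} is the second equation of \eqref{sys:forced}. Since
\[
\dot\eta=\phi^\top\vt-(1+\psi^\top\phi)\eta+|\psi|^2u,
\]
the first equation holds with $|d|\le C(|\eta|+|u|)$. Also $|\eta|+|u|\le C(|\chi^\top w|+|\sigma|)$ and $|\eta|\le C|e|$. Finally $\xi=0$, so $W=\eta^2+|v|^2=|Sv|^2=|w|^2$.
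\pe

\begin{remj}\label{rem:grad}
Both lemmas hold for the gradient model if we delete $e$ and $d$ and set $Q=I$, $\chi=\psi=\phi$, $W=|\vt|^2$ and $w=\vt$. The forced system is then $\dot\vt=-\phi\phi^\top\vt+\phi u+f$, and $\dot W\le-\eta^2+u^2+2|\vt||f|$. A free solution is a path with $\sigma=-\eta$, and a path is a forced solution with $u=\sigma+\eta$. With this reading, the arguments below cover both models.
\end{remj}

For a sequence $G=(G_k)$ of positive semidefinite matrices, a \emph{$G$-path} on the index range $[p,q]$, $q\le\infty$, is a sequence $(v_k)$ with finite cost
\[
\mathcal C(v)=\sum_{p\le k<q}\Big[|v_k|^2_{G_k}+(|v_{k+1}-v_k|^*_{G_k})^2\Big].
\]
The next two lemmas concern one completed round, with $G=G^\ell$ and $G'=G^{\ell+1}$.

\begin{lemj}\label{lem:merge}
If $v$ is a $G$-path on $[k_p,k_q]$, then $(v_{k_j})$ is a $B$-path on $[p,q]$ of cost at most $C\,\mathcal C(v)$. If $q=\infty$, then $\max_{k_j\le k\le k_{j+1}}|v_k-v_{k_j}|\to0$. Conversely, every $B$-path is obtained in this way from a $G$-path of at most $C$ times its cost. The same statements relate $\chi$-paths, on intervals with integer endpoints, to $G^1$-paths.
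\end{lemj}

\pb All sums below run over $k_j\le k<k_{j+1}$. Put $s_j=\sum(|v_{k+1}-v_k|^*_{G_k})^2$. By \eqref{eq:split} and \eqref{eq:dual},
\[
(|v_k-v_{k_j}|^*_{B_j})^2\le s_j,\qquad|v_k-v_{k_j}|^2\le Ks_j\qquad(k_j\le k\le k_{j+1}).
\]
Hence $\sum|v_k-v_{k_j}|^2_{G_k}\le K^2s_j$. It follows that each of $|v_{k_j}|^2_{B_j}$ and $\sum|v_k|^2_{G_k}$ is at most twice the other plus $2K^2s_j$. This proves the first two claims.

Given a $B$-path, split each increment so that equality holds in \eqref{eq:split}. The same comparison then proves the converse. For $\chi$-paths, replace the sums by integrals over unit intervals.
\pe

The following lemma is the key step. It lowers the dimension by one without any assumption on spectral gaps or on the speed of $a_j$.

\begin{lemj}\label{lem:deflate}
\begin{enumerate}
\item If $v$ is a $B$-path on $[p,q+1]$, then $w_j=U_j^\top v_j$ is a $G'$-path on $[p,q]$, and
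\[
\mathcal C(w)+\sum\nolimits_{j=p}^q|v_j-U_jw_j|^2\le C\,\mathcal C(v).
\]
\item If $w$ is a $G'$-path on $[p,q]$, then there is a $B$-path $v$ on $[p,q]$ with
\[
\mathcal C(v)+\sum\nolimits_{j=p}^q|v_j-U_jw_j|^2\le C\,\mathcal C(w).
\]
\end{enumerate}
\end{lemj}

\pb Put $H_j=B_j+B_{j+1}$, so that $|x|_{G_j'}=|U_jx|_{H_j}$. The largest eigenvalue of $B_j$ is at least $1/m$. Therefore
\begin{equation}\label{eq:a}
|a_j|^*_{B_j}\le\sqrt m,\qquad |a_j|^*_{H_j}+|a_{j+1}|^*_{H_j}+|h_j|^*_{H_j}\le4\sqrt m.
\end{equation}

For 1), let $c_j$ be the $j$-th term of $\mathcal C(v)$. Since $|v_{j+1}-v_j|^2\le Kc_j$, we have
\[
|v_j|^2_{H_j}+|v_{j+1}|^2_{H_j}\le C(c_j+c_{j+1})\qquad(p\le j<q).
\]
By \eqref{eq:a}, $|v_j-U_jw_j|^2=(a_j^\top v_j)^2\le mc_j$. Together these give $|w_j|^2_{G_j'}\le C(c_j+c_{j+1})$. Next, \eqref{eq:transport} yields
\[
w_{j+1}-w_j=U_j^\top\big[v_{j+1}-v_j-a_{j+1}h_j^\top v_{j+1}\big].
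\]
By \eqref{eq:dual} and \eqref{eq:a}, it follows that
\[
|w_{j+1}-w_j|^*_{G_j'}\le|v_{j+1}-v_j|^*_{B_j}+C|v_{j+1}|_{H_j}.
\]
Squaring and summing proves 1).

For 2), let $c_j'$ be the $j$-th term of $\mathcal C(w)$, and put $\bar v_j=U_jw_j$. Then $|\bar v_j|^2_{H_j}\le c_j'$. Write $w_{j+1}-w_j=G_j'y_j$ with $|y_j|^2_{G_j'}\le c_j'$. Using $U_jU_j^\top=I-a_ja_j^\top$, we obtain
\[
\bar v_{j+1}-\bar v_j=H_jU_jy_j-a_j(a_j^\top H_jU_jy_j)-h_j(a_{j+1}^\top U_jw_{j+1}).
\]
The three terms are controlled by
\begin{align*}
&|H_jU_jy_j|^*_{H_j}=|y_j|_{G_j'},\qquad |a_j^\top H_jU_jy_j|\le\sqrt{2K}\,|y_j|_{G_j'},\\
&|a_{j+1}^\top U_jw_{j+1}|\le\sqrt m\,|w_{j+1}|_{G_j'}\le C\sqrt{c_j'}.
\end{align*}
With \eqref{eq:a}, this shows that $\bar v_{j+1}-\bar v_j=H_jx_j$ for some $x_j$ with $|x_j|^2_{H_j}\le Cc_j'$.

It remains to postpone the part $B_{j+1}x_j$ of each increment by one step. Put $x_{p-1}=0$ and $v_j=\bar v_j-B_jx_{j-1}$. Then
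\[
v_{j+1}-v_j=B_j(x_j+x_{j-1}),\qquad|v_j-\bar v_j|^2\le K|x_{j-1}|^2_{B_j}.
\]
Since $B_j\preceq H_j$ and $B_{j+1}\preceq H_j$, the required bound follows by summation.
\pe

We can now state the first main theorem.

\begin{thmj}\label{thm:test}
Let $\phi$ be bounded and measurable. Let $r$ and $E$ be the rank and the frame of its effective regressor. Every solution of \eqref{sys:spr} satisfies
\begin{equation}\label{eq:asym}
e(t)\to0,\qquad\vt(t)-Q(t)E(t)\,\omega\to0
\end{equation}
for a unique $\omega\in\R^{m-r}$, and every $\omega$ occurs. In particular, \eqref{sys:spr} is GAS if and only if $r=m$, that is, if and only if all $m$ series diverge. The same holds for \eqref{sys:grad} with $\chi=\phi$ and $Q=I$.
\end{thmj}

\pb Take a free solution. By \eqref{eq:W}, it is bounded and $e,\eta\in L^2$. These two signals have bounded derivatives, so they tend to zero. Lemma~\ref{lem:plant} gives a $\chi$-path $w$ on $[0,\infty)$ with $\vt-Qw\to0$.

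Lemma~\ref{lem:merge} and part 1) of Lemma~\ref{lem:deflate} produce $G^\ell$-paths $v^\ell$ on $[0,\infty)$ for $\ell=1,\dots,r+1$. Regard $v^\ell$ as the step function equal to $v_k^\ell$ on $[t_k^\ell,t_{k+1}^\ell)$. The same lemmas give
\begin{equation}\label{eq:chain}
w(t)-v^1(t)\to0,\qquad v^\ell(t)-U^\ell(t)v^{\ell+1}(t)\to0\quad(1\le\ell\le r).
\end{equation}
If $r=m$, then $v^{r+1}=0$. Otherwise the $(r+1)$-th series converges, and \eqref{eq:dual} gives
\[
\sum_k|v^{r+1}_{k+1}-v^{r+1}_k|\le\Big(\sum_k\tr G_k^{r+1}\Big)^{1/2}\mathcal C(v^{r+1})^{1/2}<\infty.
\]
So $v^{r+1}$ has a limit $\omega$, and \eqref{eq:asym} follows. The limit is unique because $QE$ has orthonormal columns.

Conversely, let $r<m$ and $\omega\in\R^{m-r}$. The constant sequence $\omega$ is a $G^{r+1}$-path, since the $(r+1)$-th series converges. Part 2) of Lemma~\ref{lem:deflate} and Lemma~\ref{lem:merge} lift it to paths $v^r,\dots,v^1,w$ satisfying \eqref{eq:chain}. Lemma~\ref{lem:plant} turns $w$ into a solution of \eqref{sys:forced} with $d,u\in L^2$ and $f=0$. By Lemma~\ref{lem:lyap}, this solution is asymptotic to a free one. Its component $e$ therefore tends to zero, and so does $\vt-Qw$. The free solution thus satisfies \eqref{eq:asym} with the given $\omega$.
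\pe

The theorem shows that $r$ does not depend on the choices made in Definition~\ref{def:test}. For one or two parameters, the test takes a closed form.

\begin{corj}\label{cor:two}
For $m=1$, model \eqref{sys:spr} is GAS if and only if $\psi\notin L^2$. For $m=2$, the matrix $Q(t)$ is the rotation through the angle $\int_0^t\gamma(\psi_2\phi_1-\psi_1\phi_2)\,ds$, and the model is GAS if and only if $\psi\notin L^2$ and the blocks of the first round satisfy
\begin{equation}\label{eq:det}
\sum\nolimits_j\det(B_j+B_{j+1})=\infty.
\end{equation}
For any $m\ge2$, once round $m-1$ is completed, the last series diverges if and only if the blocks of that round satisfy \eqref{eq:det}.
\end{corj}

\pb The first series equals $\|\psi\|_2^2$, and the formula for $Q$ follows from \eqref{eq:chi}. In round $m-1$, the matrix $H_j=B_j+B_{j+1}$ is $2\times2$ with trace in $[2,2K]$. So $\det H_j\asymp\lambda_{\min}(H_j)\le G_j^m$.

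Let $x$ be a unit eigenvector for $\lambda_{\min}(H_j)$ with $U_j^\top x\ge0$. Then $|U_j-x|\le\sqrt2\,|a_j^\top x|\le C|x|_{H_j}$ by \eqref{eq:a}. Hence $G_j^m=|U_j|^2_{H_j}\le C\lambda_{\min}(H_j)$.
\pe

\begin{remj}
A series of determinants over overlapping windows, similar to \eqref{eq:det}, appears in a different problem in the spectral theory of $2\times2$ canonical systems \cite{bessonov}. For general $m$, our test is a recursion involving products of rotations, and we do not claim a closed formula.
\end{remj}

The next result simplifies applications. Call $\phi$ \emph{locally finite dimensional} if the components of all the functions $\phi(k+\cdot)$, $k=0,1,\dots$, lie in one finite-dimensional space $\mathcal F$ of bounded functions on $[0,1)$. Examples are signals that are constant on these unit intervals, and finite sums of sinusoids.

\begin{corj}\label{cor:simple}
In each of the following pairs, every solution of either model has its $\vt$-component asymptotic to that of a solution of the other. In particular, the two ranks agree.
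\begin{enumerate}
\item One of the models \eqref{sys:spr}, \eqref{sys:grad} with regressor $\phi$, and the same model with regressor $\phi+\Delta$, where $\Delta\in L^2\cap L^\infty$.
\item Models \eqref{sys:spr} and \eqref{sys:grad} with the same bounded, locally finite dimensional $\phi$.
\end{enumerate}
\end{corj}

\pb By Theorem~\ref{thm:test}, $m-r$ is the dimension of the space of $\vt$-components modulo signals that tend to zero. So only the first assertion needs proof.

For 1), a free solution for $\phi+\Delta$ is a forced solution for $\phi$. In the SPR model, $d=b\Delta^\top\vt\in L^2$ and $f=-\Delta b^\top Pe\in L^1$. In the gradient model, $u=-\Delta^\top\vt\in L^2$ and $f=-\Delta(\phi+\Delta)^\top\vt\in L^1$. Apply Lemma~\ref{lem:lyap}, and then exchange the two regressors.

For 2), the functions $y=x^\top\psi(k+\cdot)$ lie in the finite-dimensional space $\{y\colon\dot y+y\in\mathcal F\}$. On that space the map $y\mapsto\dot y+y$ is bounded in $L^2$. Hence, with $C$ depending on $\mathcal F$,
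\begin{equation}\label{eq:gram}
\int_k^{k+1}\phi\phi^\top dt\preceq C\int_k^{k+1}\psi\psi^\top dt.
\end{equation}
In either model, a free solution has $\dot\vt\in L^2$, so its oscillations over unit intervals are square summable.

For a solution of \eqref{sys:spr}, the fact $\eta\in L^2$ and \eqref{eq:gram} now give $\phi^\top\vt\in L^2$. Thus $\vt$ solves the forced gradient model with $u=\phi^\top\vt-b^\top Pe\in L^2$.

For a solution $\vt$ of \eqref{sys:grad}, inequality \eqref{eq:gram} and the integral form of \eqref{eq:split} give a signal $v$ with $v(k)=\vt(k)$ for all $k$ and $\dot v=\psi u$, $u\in L^2$. Then $v-\vt$ lies in $L^2$ and tends to zero. So $\col(0,v)$ solves \eqref{sys:forced} with $d=-b\phi^\top v\in L^2$. Lemma~\ref{lem:lyap} completes both directions.
\pe

\subsection{Convergence Rate and Robustness}

Let $\Phi(t,s)$ be the transition matrix of \eqref{sys:spr} or \eqref{sys:grad}. When $r=m$, let $\nu(s,t)$ be the number of epochs contained in $[s,t]$.

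\begin{thmj}\label{thm:rate}
Let $\phi$ be bounded and measurable, and suppose $r=m$.
\begin{enumerate}
\item $\|\Phi(t,s)\|\le C\exp(-c\,\nu(s,t))$ for all $t\ge s\ge0$.
\item Every epoch can be cut into at most $C$ intervals $[s,t]$, on each of which $\|\Phi(t,s)\|\ge c$.
\end{enumerate}
The constants depend only on $A,b,P,m$ and a bound on $|\phi|$.
\end{thmj}

\pb For 1), let $w$ be a $\chi$-path on $[\tau_j,\tau_{j+m}]$. Every epoch endpoint is one of the times $t_k^\ell$ of every round. We apply Lemma~\ref{lem:merge} and part 1) of Lemma~\ref{lem:deflate} repeatedly. Each round shortens the interval by one block, which lies within one epoch. We thus obtain paths $v^\ell$ on $[\tau_j,\tau_{j+m-\ell+1}]$ of cost at most $C\,\mathcal C(w)$, with
\[
|v^\ell(\tau_j)|\le|v^{\ell+1}(\tau_j)|+C\,\mathcal C(w)^{1/2},\qquad v^{m+1}=0.
\]
Hence $|w|^2\le C\,\mathcal C(w)$ at $\tau_j$, and therefore on all of $[\tau_j,\tau_j+1]$.

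Take for $w$ the path that Lemma~\ref{lem:plant} assigns to a free solution. Then $W\le C(|w|^2+|e|^2+\eta^2)$. Since $W$ is nonincreasing and $\tau_{j+m}\ge\tau_j+1$,
\[
W(\tau_{j+m})\le\int_{\tau_j}^{\tau_j+1}W\,dt\le C\int_{\tau_j}^{\tau_{j+m}}(|e|^2+\eta^2)\,dt\le C\,[W(\tau_j)-W(\tau_{j+m})].
\]
So $W$ contracts by a fixed factor over any $m$ consecutive epochs, which proves 1).

For 2), we prove the claim for all intervals $[t_k^\ell,t_{k+1}^\ell]$, by induction on $\ell=1,\dots,m+1$. For $\ell=1$, the intervals have unit length and the system has bounded coefficients.

Now consider one block of round $\ell$, and fix a small $\delta>0$. Its trace is at most $K$. Scanning from the left, split its indices into at most $K/\delta+1$ runs of total trace at most $\delta$, and at most as many single indices. The induction hypothesis covers the single indices.

Let $[s,t]$ be the time interval of a nonempty run. A constant unit vector is a $G^\ell$-path on it, of cost at most $\delta$. Lemmas~\ref{lem:deflate} and \ref{lem:merge} lift it to a $\chi$-path $w$ of cost at most $C\delta$, with $\big||w|-1\big|\le C\sqrt\delta$ at $s$ and $t$. Let $X$ be the forced solution given by Lemma~\ref{lem:plant}, so that $|X|\asymp|w|$. By \eqref{eq:compare},
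\[
|X(t)-\Phi(t,s)X(s)|\le C\sqrt\delta.
\]
For small enough $\delta$, this gives $\|\Phi(t,s)\|\ge c$.
\pe

\begin{corj}\label{cor:robust}
Under the hypotheses of Theorem~\ref{thm:rate}, the following hold.
\begin{enumerate}
\item Suppose a nondecreasing function $\Theta$ satisfies $\|\Phi(t,s)\|\le M\exp(\Theta(s)-\Theta(t))$ for all $t\ge s$. Then its increments over the epochs are bounded. In particular, the model is uniformly exponentially stable if and only if the epochs have bounded length.
\item Let $\beta\ge0$ be locally integrable. Add to the right-hand side of the model a measurable vector perturbation of norm at most $\beta(t)$. All solutions are bounded for all such perturbations if and only if $\sup_j\int_{\tau_j}^{\tau_{j+1}}\beta\,dt<\infty$.
\end{enumerate}
\end{corj}

\pb On each interval from part 2) of Theorem~\ref{thm:rate}, $\Theta$ increases by at most $\ln(M/c)$. Together with part 1) of that theorem, this proves the first claim.

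By variation of constants and the uniform boundedness principle, the boundedness in the second claim is equivalent to
\[
\sup_t\int_0^t\|\Phi(t,\tau)\|\beta(\tau)\,d\tau<\infty.
\]
Sufficiency follows by summing a geometric series over the epochs. For necessity, let $[s,t]$ be one of the same intervals. Uniform stability gives $\|\Phi(t,\tau)\|\ge\|\Phi(t,s)\|/\|\Phi(\tau,s)\|\ge c$ for $\tau\in[s,t]$. So the integrals $\int_s^t\beta$ are uniformly bounded.
\pe

\subsection{Parameter Convergence in Nash Equilibrium Seeking}\label{sec:nash}

We return to Problem~\ref{prob}. Define
\begin{equation}\label{eq:scale}
\begin{aligned}
\Gamma_i&=\epsilon^{n_i-1}(b_{2i}^\top P_ib_{2i})\Lambda_i,&\phi_i(t)&=\Gamma_i^{1/2}p_i(x_i^*,t),\\
b_i&=(b_{2i}^\top P_ib_{2i})^{-1/2}b_{2i},&\vt_i&=\epsilon^{(n_i-1)/2}\Lambda_i^{-1/2}(\theta_i-\hat\theta_i).
\end{aligned}
\end{equation}
Let $Q_i,r_i,E_i$ be the rotation, rank and frame obtained from $\phi_i$ by \eqref{eq:chi} and Definition~\ref{def:test}. Put $\sx=\col(e_1,\dots,e_N,\tilde{\bf z})$ and $Z=\col(\sx,\vt_1,\dots,\vt_N)$. When all ranks are full, let $\bar\nu(t)$ be the largest number of nonoverlapping subintervals of $[0,t]$ that each contain an epoch of every agent.

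\begin{thmj}\label{thm:nash}
Suppose Assumptions~\ref{ass:game}--\ref{ass:reg} hold, $\alpha>(l^2/\underline l+l)/\lambda_2$, and \eqref{eq:eps} holds if $\iota=1$. Then the closed loop \eqref{sys:agent}, \eqref{ctr} has the following properties.
\begin{enumerate}
\item Every solution is bounded and satisfies $y(t)\to y^*$. For each $i$ there is $\omega_i\in\R^{m_i-r_i}$ with $\vt_i(t)-Q_i(t)E_i(t)\omega_i\to0$. In particular, $\hat\theta_i(t)\to\theta_i$ whenever $r_i=m_i$.
\item If $r_i=m_i$ for all $i$, then $|Z(t)|\le C\exp(-c\,\bar\nu(t))|Z(0)|$. The constants are uniform over bounded sets of initial states.
\item If $r_i<m_i$ for some $i$, then the initial states from which all estimates converge to their true values form a set of Lebesgue measure zero.
\end{enumerate}
\end{thmj}

\pb Put $\Delta_i=\Gamma_i^{1/2}[p_i(x_i,t)-p_i(x_i^*,t)]$. The closed loop gives
\begin{equation}\label{eq:loop}
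\dot e_i=\epsilon^{-1}A_ie_i-b_{1i}\dot z_i+b_i(\phi_i+\Delta_i)^\top\vt_i,\qquad
\dot\vt_i=-(\phi_i+\Delta_i)b_i^\top P_ie_i.
\end{equation}
Let $g(\sx)$ be the right-hand side of the $\sx$-equation with all $\vt_i=0$. It is $C^1$, and $g(0)=0$. Put $\mathsf P=\operatorname{blockdiag}(P_1,\dots,P_N,c_0I)$ and $e=\col(e_1,\dots,e_N)$. From \eqref{eq:gen} and $|\dot{\bf z}|\le K_z|\tilde{\bf z}|+\iota l|e|$, we get
\[
\sx^\top\mathsf Pg(\sx)\le-(\epsilon^{-1}-\iota\bar Pl)|e|^2+(\bar PK_z+\iota c_0l)|e||\tilde{\bf z}|-c_0\nu_0|\tilde{\bf z}|^2.
\]
Take $c_0$ large if $\iota=0$, and $c_0=1$ if $\iota=1$. In both cases
\begin{equation}\label{eq:g}
\sx^\top\mathsf Pg(\sx)\le-c|\sx|^2.
\end{equation}
As in \cite{tang}, the function $\mathcal V(Z)=\sx^\top\mathsf P\sx+\sum_i|\vt_i|^2$ then satisfies $\dot{\mathcal V}\le-c|\sx|^2$. So $Z$ is bounded, $\sx\in L^2$, and $\dot\sx$ is bounded. Hence $\sx\to0$.

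\emph{Proof of 1).} The vector $x_i-x_i^*$ is linear in $\sx$, so $|\Delta_i|\le C|\sx|$ on bounded sets. By \eqref{eq:loop}, $X_i=\col(e_i,\vt_i)$ solves \eqref{sys:forced} for the regressor $\phi_i$, with $u=0$ and
\begin{equation}\label{eq:df}
d_i=-b_{1i}\dot z_i+b_i\Delta_i^\top\vt_i,\qquad f_i=-\Delta_ib_i^\top P_ie_i.
\end{equation}
Here $|d_i|\le C|\sx|$ and $|f_i|\le C|\sx|^2$. Lemma~\ref{lem:lyap} and Theorem~\ref{thm:test} now give the claim.

\emph{Proof of 2).} Let $[s,t]$ contain $q\ge1$ epochs of every agent, and put $\mathcal D=\mathcal V(s)-\mathcal V(t)$. Then $\int_s^t|\sx|^2\le C\mathcal D$ and $\mathcal D\le\mathcal V(0)$. By \eqref{eq:compare} and Theorem~\ref{thm:rate},
\[
|X_i(t)|\le C\exp(-cq)|X_i(s)|+C\sqrt{\mathcal D}.
\]
Also $|\tilde{\bf z}(t)|^2\le C\int_{t-1}^t(|\tilde{\bf z}|^2+|\dot{\bf z}|^2)\le C\mathcal D$. For a fixed large $q$, we obtain $\mathcal V(t)\le\frac12\mathcal V(s)+C\mathcal D$. That is,
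\[
\mathcal V(t)\le\frac{C+1/2}{C+1}\,\mathcal V(s).
\]
Iterating proves 2).

\emph{Proof of 3).} Let $r_i<m_i$. By Theorem~\ref{thm:test}, the linear model of agent $i$ has a free solution $(e^\circ,\vt^\circ)$ that does not tend to zero. Scale it so that $e^{\circ\top}P_ie^\circ+|\vt^\circ|^2\ge1$ for all $t$. Fix a small $\delta>0$, and let $T$ be an integer with $\int_T^\infty|e^\circ|^2\le\delta^2$. The constants below do not depend on $\delta$ or $T$, and signal norms are taken on $[T,\infty)$.

Let $\mathcal Z_T$ be the set of states at time $T$ with $\mathcal V\le\delta^2$ whose solutions tend to zero. Take two such solutions $Z,Z'$, and put $D=Z-Z'$ and $D_\sx=\sx-\sx'$. Both solutions are bounded by $C\delta$, and $\|\sx\|_2+\|\sx'\|_2\le C\delta$.

Linearizing \eqref{eq:g} at zero and using $g\in C^1$ gives $D_\sx^\top\mathsf P[g(\sx)-g(\sx')]\le-c|D_\sx|^2$ for small $\delta$. Subtract the two copies of \eqref{eq:loop}. In the derivative of $\mathcal V(D)$, the terms containing $\phi_j+\Delta_j$ cancel. The remaining terms contain $\Delta_j-\Delta_j'$, whose norm is at most $C|D_\sx|$. Thus, for small $\delta$,
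\[
\tfrac{d}{dt}\mathcal V(D)\le-(c-C\delta)|D_\sx|^2+C|\sx'||D_\sx||D|\le-\tfrac c2|D_\sx|^2+C|\sx'|^2\mathcal V(D).
\]
Gronwall's inequality gives
\begin{equation}\label{eq:D}
\sup_{t\ge T}|D(t)|+\|D_\sx\|_2\le C|D(T)|.
\end{equation}

Consider $\pi=e^{\circ\top}P_i(e_i-e_i')+\vt^{\circ\top}(\vt_i-\vt_i')$. The terms containing $\phi_i$ cancel in its derivative, which leaves
\[
\dot\pi=-2\epsilon^{-1}e^{\circ\top}(e_i-e_i')+e^{\circ\top}P_i(d_i-d_i')+\vt^{\circ\top}(f_i-f_i').
\]
By \eqref{eq:df}, we have $|d_i-d_i'|\le C(|D_\sx|+|\sx||D|)$ and $|f_i-f_i'|\le C(|\sx|+|\sx'|)|D_\sx|$. So \eqref{eq:D} gives $\|\dot\pi\|_1\le C\delta|D(T)|$. Since $\pi(t)\to0$, it follows that
\[
|\pi(T)|\le C\delta|D(T)|.
\]
But $\pi(T)$ is a linear functional of $D(T)$ of norm at least $c$. For small $\delta$, the set $\mathcal Z_T$ is therefore a Lipschitz graph over a subset of the kernel of this functional. Hence it has measure zero.

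Every solution that tends to zero satisfies $Z(T)\in\mathcal Z_T$ for some large integer $T$. The flow from time $T$ back to time $0$ is locally Lipschitz on its domain, so it preserves null sets. A countable union completes the proof.
\pe

\begin{remj}
Theorem~\ref{thm:nash} solves Problem~\ref{prob}: the condition is $r_i=m_i$ for all $i$. The game enters it only through $y_i^*$. The feedback gains and $\epsilon$ enter only through the scalar factor in $\Gamma_i$. The digraph, the gain $\alpha$ and the choice of $\iota$ do not enter at all.
\end{remj}

\section{Examples}\label{sec:ex}

The following examples are worked out analytically.

\emph{Example 1}: Suppose $p_i$ is time invariant. Then $\phi_i$ is constant, $Q_i=I$, $r_i\le1$, and the frame is constant. So the estimates converge to constants. In the inventory game of \cite{tang}, each firm has two unknown parameters. For almost every initial state, these limits are therefore not all correct.

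For the Van der Pol agents of \cite{tang}, $\Lambda_i$ is a multiple of the identity and $p_i(x_i^*,t)=\col(-y_i^*,0,\sin it,\cos it)$ with $y_i^*\ne0$. In the gradient model the second coordinate is constant, and the other three decay by PE. By Corollary~\ref{cor:simple} and Theorem~\ref{thm:nash}, three estimates converge to their true values and the second converges to a constant. This agrees with the simulation reported there.

\emph{Example 2}: This example shows that the rotation $Q$ cannot be omitted. For $q\in\{1,2\}$, let
\[
\phi(t)=\col\big((1+t)^{-1/2}+\cos t^2,\ \sin qt^2\big).
\]
Integration by parts gives
\[
\psi_1=t^{-1/2}+\frac{\sin t^2}{2t}+O(t^{-3/2}),\qquad\psi_2=-\frac{\cos qt^2}{2qt}+O(t^{-2}).
\]
In both cases $\psi_2\in L^2$, so $\psi$ itself has rank one. Since $\gamma=\frac12+O(t^{-1})$, the angle of $Q$ has derivative
\[
-\frac{\sin qt^2}{2\sqrt t}-\frac{\cos qt^2\cos t^2}{4qt}-\frac{\sin qt^2\sin t^2}{4t}+O(t^{-3/2}).
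\]

For $q=1$, the angle is $-\frac14\ln t+\text{const}+O(t^{-1/2})$. The blocks have asymptotically unit length in $\ln t$, so the determinants in \eqref{eq:det} tend to a positive constant. Model \eqref{sys:spr} is GAS.

For $q=2$, the angle is $\text{const}+O(t^{-1/2})$. Then $\chi$ has a fixed direction up to an $L^2$ error. Its rank is one, and the model is not GAS.

Both regressors are bounded and satisfy the PE inequality. It is classical that this inequality does not suffice for rapidly oscillating regressors, see \cite{mn2,uzeda}. The PE theorem of \cite{tang} should accordingly be read with a bound on the derivative of the regressor, which its proof uses.

\emph{Example 3}: Let $0<\mu<1$, $\lambda>0$ and $s_k=(k+1)^\mu$. For $k\le t<k+1$, put
\[
\phi(t)=\col\big(\cos s_k,\ \sin s_k,\ (k+1)^{-\lambda}\big).
\]
By Corollary~\ref{cor:simple}, we may test $\phi$ itself. The first series diverges. Each block of the first round is a single term, and $a_k=\phi(k)/|\phi(k)|$. Hence
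\[
G_k^2=|\phi(k+1)|^2g_kg_k^\top,\qquad g_k=U_k^\top a_{k+1},\qquad|g_k|\asymp k^{\mu-1}.
\]
The second series diverges exactly when $\mu\ge1/2$.

Suppose $\mu\ge1/2$. From \eqref{eq:transport}, $U_{k+1}^\top a_k=-g_k$. Therefore, up to a fixed sign and for large $k$,
\[
\det(g_k,g_{k+1})=\det(a_k,a_{k+1},a_{k+2})\asymp k^{3(\mu-1)-\lambda},
\]
where the last estimate follows by taking divided differences in $s$. So $g_k$ turns in a fixed sense through angles $\asymp k^{\mu-1-\lambda}$. A block of the second round near $k$ has $\asymp k^{2-2\mu}$ terms of comparable size. By the Cauchy--Binet formula, its term in \eqref{eq:det} is $\asymp\min\{1,k^{2(1-\mu-\lambda)}\}$. The third series thus behaves like $\sum_k\min\{k^{2\mu-2},k^{-2\lambda}\}$. We conclude that
\[
r=\begin{cases}1,&\mu<1/2,\\2,&\mu\ge1/2,\ \lambda>1/2,\\3,&\mu\ge1/2,\ \lambda\le1/2.\end{cases}
\]

For $\mu<1/2$, the frame spans the plane $a_k^\perp$, which has no limit. Some estimates then keep moving forever. Thus the convergence of the estimates to constants, mentioned in passing in \cite{tang}, does not hold for general time-varying regressors.

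Finally, take $\mu=\lambda=1/2$, for which $r=3$. Replace the third component $1/s_k$ by $\sqrt2\cos(2s_k)/s_k$, which has asymptotically the same mean square over a revolution. Put $s=\sqrt{t+1}$, ${\bf n}=\col(\cos s,\sin s)$, and
\[
v=\col\Big(\frac{\sqrt2}{s}\Big[\frac12\sin(2s)\frac{d{\bf n}}{ds}-\cos(2s)\,{\bf n}\Big],\ 1\Big).
\]
The bracket has $s$-derivative $\frac32\sin(2s)\,{\bf n}$, and $\phi(k)^\top v(k)=0$. It follows that $\dot v=\phi\cdot O(t^{-1})+O(t^{-3/2})$ and $\phi^\top v=O(t^{-1})$. By Lemma~\ref{lem:lyap} and Remark~\ref{rem:grad}, $v$ is asymptotic to a free solution. Since $|v|\ge1$, convergence is lost. So the size of the weak component does not decide convergence, and the turning recorded by \eqref{eq:transport} matters as well.

\section{Conclusions}\label{sec:con}

A necessary and sufficient series test has been given for parameter convergence in the SPR error model and the gradient estimator with bounded regressors. The test also yields the asymptotic form of the estimates and, when they converge, the optimal time scale of uniform exponential decay up to constants. For the Nash equilibrium seeking protocol of Tang and Yi, under Assumptions~\ref{ass:game}--\ref{ass:reg} and the stated gain conditions, it replaces PE along trajectories by an exact condition at the equilibrium. Unbounded regressors and nonlinear parameterizations are not covered and remain for future work.

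\end{document}
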